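# Sharp Exploration Thresholds for Gaussian Process Hyperparameter Estimation in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually fits the hyperparameters of its Gaussian process (GP) to data that the optimizer has itself selected. It has been argued that this selection makes the estimates inconsistent, and that random evaluations should be added to repair them. This paper proves that the failure can occur and determines how large the repair must be. Consider the Matérn kernel with smoothness $\nu$, one lengthscale for each of $d\ge2$ inputs, and noisy observations. Suppose that $n_t$ of the first $t$ evaluations are uniformly random. Maximum likelihood, MAP and fully Bayesian estimation are consistent for the microergodic hyperparameters, under every rule for choosing the other evaluations, **if and only if** $n_t/(\log t)^{1+2\nu/d}\to\infty$. Below this threshold, even a no-regret optimizer can make all three inconsistent in a correctly specified model. Above it, the likelihood needs no correction, and randomness can be replaced by a condition on how the evaluations cover the domain. We also show that the minimax squared error under a cumulative regret budget $R$ has exact order $R^{-d/(2\nu+d)}$.

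## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by fitting a GP to past evaluations and letting the fitted model choose the next one. The classical guarantees take the kernel as known [18]. In applications, its variance and lengthscales are estimated from the marginal likelihood. With automatic relevance determination (ARD), the fitted lengthscales are also read as a statement about which inputs matter.

The data behind these estimates are selected adaptively. Ha et al. [9] argue that this can make maximum likelihood (MLE), maximum a posteriori (MAP) and fully Bayesian estimation inconsistent. They mix random points into the run with a bandit algorithm, and replace the likelihood by a nearest-neighbor surrogate. Their evidence for the inconsistency is numerical, and their analysis assumes consistency for i.i.d. inputs.

Their work raises three questions. Can adaptive sampling really mislead a correctly specified marginal likelihood? How many random points are needed to prevent this? And how much regret does an accurate estimate cost?

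This paper answers these questions for the Matérn ARD family, which is the one used in their experiments. Write $\kappa=d/(2\nu+d)$. The contributions are as follows.

- We give a consistency criterion that holds for every sampling rule and involves only the queried locations (Theorem 6.3).
- For $d\ge2$, we prove that $(\log t)^{1+2\nu/d}$ is the exact threshold for the number of random points (Theorem 6.6). Adaptivity can inflate the estimation error by a factor $\sqrt{\log t}$, and by no more (Theorem 6.5).
- We determine the trade-off between regret and estimation error up to constants (Theorem 6.9). In particular, the rate $t^{-1/2}$ stated in [9] is unattainable in the minimax sense in this model.

## 2 Related Work

Most theory for unknown hyperparameters concerns regret. Bull [4] shows that expected improvement with estimated parameters can fail on a fixed function that is atypical for the GP. Berkenkamp et al. [2] and Ziomek et al. [24] obtain guarantees by shrinking or balancing lengthscales. Hvarfner et al. [10] spend evaluations on learning the hyperparameters.

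The closest recent work is Wang [21]. For isotropic Matérn kernels, it proves that GP-UCB with sequential MLE has no regret, without requiring the estimates to converge. It also shows that learning the objective need not give proportional information about its covariance. The present paper studies the estimates themselves, under all sampling rules.

Fixed-domain statistics treats designs chosen in advance. Zhang [23] identifies which Matérn parameters can be estimated, and Anderes [1] estimates anisotropy from increments. Noisy observations are studied in [5, 14, 20]. Our sufficiency proof uses the testing method of Schwartz [16] with tests built from increments, as do Li, Sun and Zhu [14]. Here the tests must also withstand adaptively placed points.

In linear regression with feedback, Lai and Wei [13] prove consistency when the smallest eigenvalue of the design matrix dominates the logarithm of the largest. They show by an example that this is sharp. Sternby [19] proves consistency for almost every parameter under a weaker condition, and Nassiri-Toussi and Ren [15] show that the exceptional set can be nonempty. Our construction realizes the feedback of Lai and Wei's example inside the covariance likelihood of a single GP sample path. The Baire category step follows Freedman [7].

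Trade-offs between regret and inference are known for finitely many arms [17]. Hvarfner et al. [11] bound the Fisher information for a task correlation by an effective rank of the design. Localizing information gain near the maximizer is an idea used by Iwazaki [12].

## 3 Problem Statement

Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k_{\theta^*})$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\zeta_t$, with independent noise $\zeta_t\sim N(0,\sigma^2)$. A *policy* chooses $x_t$ measurably from the past data and a random seed that is independent of $f$ and the noise. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

The kernel is
$$k_\theta(x,x')=v\,\varphi\Big(\big(\textstyle\sum_i (x_i-x_i')^2/l_i^2\big)^{1/2}\Big),\qquad \varphi(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu\mathcal K_\nu(r),$$
where $\mathcal K_\nu$ is the modified Bessel function. We use the coordinates
$$\theta=(m,b),\qquad m_i=v^{1/\nu}/l_i^2,\qquad b=v^{-1/\nu}.$$

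The target is the *microergodic* vector $m$. For $d\le3$, parameters with the same $m$ give equivalent laws for $f$ [23], so nothing more can be estimated consistently. The vector $m$ determines all ratios of lengthscales, and all lengthscales if $v$ is known.

Let $K_\theta$ be the Gram matrix of the first $t$ queries and let $\Sigma_\theta=K_\theta+\sigma^2I$. Under any policy, the chain rule shows that the likelihood is the usual $N(0,\Sigma_\theta)$ density at the realized design. Let $\ell_t(\theta)$ be the log-likelihood ratio of $\theta$ against $\theta^*$. A subscript $*$ means evaluation at $\theta^*$.

A *random query* takes the next term of an i.i.d. uniform sequence contained in the seed, and $n_t$ counts such queries up to round $t$. A *schedule* fixes their rounds in advance.

## 4 Issues in Estimating GP Hyperparameters from Adaptive Data

### 4.1 Inconsistency Caused by Feedback

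A variant of Lai and Wei's example explains the mechanism. Measure an unknown affine function at positions $z_1,\dots,z_q$, with errors $w_kZ_k$, where $w_k=3^{-k}$ and the $Z_k$ are standard normal. Choose
$$z_{k+1}=z_k-\Lambda w_k\operatorname{sign}(Z_k),\tag{1}$$
and make one exact measurement at $z_{q+1}$. Summing a geometric series shows that $\eta_k=z_k-z_{q+1}$ satisfies
$$\tfrac12\Lambda w_k\le \eta_k\operatorname{sign}(Z_k)\le\tfrac32\Lambda w_k .\tag{2}$$
The MLE of the slope therefore has error
$$\frac{\sum_k(\eta_k/w_k)Z_k}{\sum_k(\eta_k/w_k)^2}\ \ge\ \frac{2}{9\Lambda q}\sum_k|Z_k|,$$
which does not vanish. Every stage adds evidence for a wrong slope. When precision is bought with evaluations, a budget $T$ allows order $\log T$ stages.

### 4.2 Uncertainty and Effective Sample Size

Two quantities will replace the sample size. The *effective dimension*
$$\Gamma_t=\operatorname{tr}(K_*\Sigma_*^{-1})$$
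counts the features of $f$ that have been resolved. It is at most $t$, and at most twice the maximum information gain $\gamma_t$.

The *coverage number* counts the features resolved evenly over the domain. It is
$$N_t=\max\{2^{jd}:\ j\ge0,\ \text{every dyadic cube of side }2^{-j}\text{ contains at least }2^{2\nu j}\text{ queries}\}.$$
Repeated queries are counted. Over a distance $h$, the non-polynomial variation of $f$ has size $h^\nu$, and it takes $h^{-2\nu}$ noisy queries to see it.

## 5 A Sampling Rule That Misleads the Marginal Likelihood

### 5.1 Directions as Regressors

Let $d\ge2$ and fix a reference value $\theta^\circ=(m^\circ,b^\circ)$. For $|z|\le1/4$ put
$$u(z)=\Big(\sqrt{(\tfrac12+z)/m_1^\circ},\ \sqrt{(\tfrac12-z)/m_2^\circ},\ 0,\dots,0\Big).$$
Along a line with direction $u(z)$, the law of $f$ depends on $m$ only through
$$g(z)=\sum_im_iu_i(z)^2=(\tfrac12+z)\frac{m_1}{m_1^\circ}+(\tfrac12-z)\frac{m_2}{m_2^\circ}.\tag{3}$$
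This is affine in $z$, and it equals $1$ at $m^\circ$. Sampling a segment thus measures an affine function at a position of our choice, and (1) can be applied to the direction of the segment.

### 5.2 The Steering Algorithm

For a large horizon $T$, set
$$a=\frac1{32(\nu+1)},\qquad q=\lfloor\tfrac a2\log_3T\rfloor,\qquad w_k=3^{-k}T^{-a}\ \ (k\le q),\qquad w_{q+1}=T^{-2a}.$$
Let $x_0$ be the center of $\mathcal X$. Let $\delta$ be a small constant multiple of $1/q$, so that all segments below lie in $\mathcal X$.

Stage $k$ uses a list $\mathbf t_k$ of positions in $[-\delta/2,\delta/2]$. Let $G_k$ be the Gram matrix of the points $tu(z)$, $t\in\mathbf t_k$, under $\theta^\circ$. It does not depend on $z$. Put
$$B_k=G_k+\sigma^2I,\qquad P_k=G_kB_k^{-1},\qquad J_k=\operatorname{tr}P_k^2 .$$
The lists are chosen so that $w_k^{-2}\le J_k\le w_k^{-2}+1$. Appendix B.3 shows that at most $\sqrt T$ queries are needed in total.

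> **Algorithm 1: Steering**
>
> **Input:** horizon $T$, reference value $\theta^\circ$, gain $\Lambda\le T^{2a/3}$. Set $z_1=0$.
>
> **For** $k=1,\dots,q+1$:
> 1. Query $x_0+4k\delta\,u(0)+t\,u(z_k)$ for each $t\in\mathbf t_k$, and collect the responses $\mathbf y_k$.
> 2. Compute $\xi_k=B_k^{-1/2}\mathbf y_k$ and $Z_k=J_k^{-1/2}(\xi_k^\top P_k\xi_k-\operatorname{tr}P_k)$.
> 3. If $k\le q$, set $z_{k+1}$ by (1), with $\operatorname{sign}(0)=1$.

## 6 Theoretical Analysis

This section states the results. The proofs are in Appendix B, and they use two assumptions.

**Assumption 6.1.** The constants $\nu,\sigma>0$ are known, and $\theta^*\in\Theta=\mathcal M\times\mathcal B$. Here $\mathcal M\subset(0,\infty)^d$ is a compact box with nonempty interior, and $\mathcal B\subset(0,\infty)$ is a compact interval or a single point.

**Assumption 6.2.** The estimate $\hat\theta_t=(\hat m_t,\hat b_t)\in\Theta$ satisfies $\ell_t(\hat\theta_t)\ge\max_\Theta\ell_t-C_0$ for a fixed $C_0$. The posterior $\Pi_t$ comes from a continuous positive prior density on $\Theta$.

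Assumption 6.2 covers both MLE and MAP. We say that *likelihood inference is consistent* if $\hat m_t\to m^*$ and $\Pi_t(|m-m^*|>\epsilon)\to0$ for every $\epsilon>0$. Let $\bar\sigma_t$ be the largest posterior standard deviation of $f$ on $\mathcal X$ under $\theta^*$.

**Theorem 6.3.** For every policy, likelihood inference is consistent almost surely on the event
$$N_t/\log(2+\Gamma_t)\to\infty.\tag{4}$$
Condition (4) holds whenever $\bar\sigma_t^{d/\nu}\log(2+\Gamma_t)\to0$.

Computing $\Gamma_t$ and $\bar\sigma_t$ under any other $\theta\in\Theta$ changes them by constant factors only. So the condition does not require knowledge of $\theta^*$. It can also be met without random queries.

**Corollary 6.4.** Let $x_t$ maximize $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, with posterior mean and standard deviation computed under $\hat\theta_{t-1}$. If $\beta_t/(\log t)^{1+2\nu/d}\to\infty$, likelihood inference is consistent almost surely.

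The next theorem measures the protection that random points give against an arbitrary policy.

**Theorem 6.5.**

1. With probability $1-o(1)$, uniformly over policies and $\theta^*$,
$$|\hat m_T-m^*|\le C\sqrt{\log T/n_T^{\kappa}}.$$
The rounds of the random queries may be chosen adaptively.
2. Let $d\ge2$ and let $m^*$ be interior to $\mathcal M$. There is $c>0$ such that, for large $T$ and every schedule with $1\le n_T^\kappa\le T^a$, some policy (depending on $T$ and $\theta^*$) follows the schedule and has, with probability $1-o(1)$,
$$|\hat m_T-m^*|>\epsilon_T:=c\min\Big\{1,\sqrt{\log T/n_T^\kappa}\Big\},\qquad \Pi_T(|m-m^*|\le\epsilon_T)\le T^{-c}.$$

The random points alone allow error $O(n_T^{-\kappa/2})$, by Lemmas A.3 and A.4. Adding correctly modeled data can therefore make the estimate worse by a factor $\sqrt{\log T}$. This leads to the main result.

**Theorem 6.6.** Let $d\ge2$ and fix a schedule.

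1. If $n_t/(\log t)^{1+2\nu/d}\to\infty$, likelihood inference is consistent almost surely, for every policy following the schedule and every $\theta^*$.
2. Otherwise there are a single policy following the schedule and a dense $G_\delta$ set $\mathcal E\subset\Theta$ with the following property. For each $\theta^*\in\mathcal E$ there is $\epsilon>0$ such that, almost surely,
$$\limsup_t|\hat m_t-m^*|\ge\epsilon,\qquad \liminf_t\Pi_t(|m-m^*|\le\epsilon)=0 .$$
If $n_t\to\infty$ and $n_t=o(t)$, this policy also has $R_t/t\to0$ almost surely for every $\theta^*\in\Theta$.

Taking $n_t^\kappa$ to be a large multiple of $\log t$ shows that Theorem 6.3 is sharp as well: no finite lower bound on the ratio in (4) is enough. The failure is due to adaptivity, since much less coverage suffices for the point estimates when the design is fixed.

**Proposition 6.7.** If the queries are deterministic and $N_T/\log\log T\to\infty$, then $\hat m_T\to m^*$ in probability.

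We now turn to the cost of estimation. The following bound holds for general kernels.

**Proposition 6.8.** Let $k_u$ be a uniformly bounded family of kernels, twice continuously differentiable in a scalar $u$. Suppose that $Lk_u\pm\partial_uk_u$ and $L^2k_u\pm\partial_u^2k_u$ are positive semidefinite. Under every policy, the Fisher information about $u$ in $T$ observations is at most $2L^2\,\mathbb E_u\Gamma_T$.

Let $R_T^*$ be the infimum over policies of $\sup_\theta\mathbb E_\theta R_T$. Let $\mathrm{MSE}(T,R)$ be the infimum of $\sup_\theta\mathbb E_\theta|\tilde m-m|^2$ over all estimators $\tilde m$ and all $T$-round policies with $\sup_\theta\mathbb E_\theta R_T\le R$.

**Theorem 6.9.** Let $d\ge1$, $\nu>0$ and $T\ge3$. If $\max\{2R_T^*,(\log T)^{1/\kappa}\}\le R\le T$, then
$$cR^{-\kappa}\le\mathrm{MSE}(T,R)\le CR^{-\kappa},$$
with constants independent of $T$ and $R$. The lower bound does not require $R\ge 2R_T^*$.

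**Discussion.** The sampler of [9] takes its random arm with probability at least of order $T^{-1/2}$. With high probability it therefore makes at least order $\sqrt T$ random queries. By Theorem 6.5, the ordinary likelihood is already consistent on its data. For their choice $\nu=5/2$, the threshold is only $(\log t)^{1+5/d}$.

Accuracy is much more expensive than consistency. Random sampling has minimax error of order $T^{-\kappa/2}$, and no policy improves on this order. Regret $T^{1/2+o(1)}$ forces error at least $T^{-\kappa/4-o(1)}$, which halves the exponent. For the squared exponential kernel, $\gamma_T=O((\log T)^{d+1})$ [18]. Proposition 6.8 and the van Trees inequality then give minimax error at least $c(\log T)^{-(d+1)/2}$ for the signal variance.

## 7 Conclusion and Limitation

Adaptive sampling can create order $\log t$ of spurious log-likelihood in favor of wrong hyperparameters. Evenly spread queries supply genuine evidence of order $N_t$. Comparing the two gives the exact amount of random sampling that protects against every policy. Greater accuracy must be paid for in regret, at the rate of Theorem 6.9.

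**Limitation.** Smoothness and noise variance are known, and $\Theta$ is compact. The results are asymptotic, and no experiments are reported. The necessity proof needs $d\ge2$ and uses a purpose-built policy, so it does not show that a standard acquisition function fails. Finally, when $n_t\to\infty$, the set $\mathcal E$ has Lebesgue measure zero although it is topologically generic. For the posterior this is unavoidable: Lemma A.4 makes $m$ a function of the infinite data sequence, so Doob's theorem gives consistency almost everywhere.

## A Preliminaries

Constants $c,C>0$ may change from line to line. Unless indicated, they depend only on $d,\nu,\sigma,\Theta,C_0$ and the prior. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

### A.1 Matérn Kernels

Put $s=\nu+d/2$. The spectral density of $k_\theta$ is
$$S_\theta(\omega)=c_{\nu,d}\Big(\prod_im_i\Big)^{-1/2}\Big(b+\sum_i\omega_i^2/m_i\Big)^{-s}.$$
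On $\Theta$ these densities are uniformly comparable, and their first two derivatives in $\theta$ are bounded by $CS_\theta$. Hence, on every design,
$$K_\theta\preceq CK_{\theta'},\qquad \pm\partial K_\theta\preceq CK_\theta,\qquad \pm\partial^2K_\theta\preceq CK_\theta.\tag{5}$$
Recall that $\pm M\preceq CK$ means $M=K^{1/2}EK^{1/2}$ for some $E$ with $\|E\|\le C$.

The reproducing kernel Hilbert space $\mathcal H$ is $H^s(\mathbb R^d)$, with uniformly equivalent norms. A smooth bump of height one and width $r\le1$ has norm at most $Cr^{-\nu}$.

Fix an integer $p>s+2$ and an exponent $0<\alpha<\min(\nu,1)$. Let $\mathcal P$ be the polynomials of degree less than $p$, and let $Q_0=[0,2p+1]^d$. Write
$$F_{z,h}=h^{-\nu}F(z+h\,\cdot),\qquad [F]=\inf_{P\in\mathcal P}\|F-P\|_{C^\alpha(Q_0)}.$$
The Bramble–Hilbert lemma [6] and Sobolev embedding bound $[F_{z,h}]$ by a constant times the $H^s$ seminorm of $F$ on $z+hQ_0$. For cubes $z+hQ_0$ with disjoint interiors, it follows that
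$$\sum_z[F_{z,h}]^2\le C\|F\|_{\mathcal H}^2.\tag{6}$$

### A.2 Gaussian Estimates

We use the Cameron–Martin theorem, Fernique's theorem and Gaussian concentration [3]. For a standard Gaussian vector $\xi$ and a symmetric matrix $M$, we also use the Hanson–Wright bound
$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>2\|M\|_F\sqrt u+2\|M\|u\big)\le2e^{-u}.\tag{7}$$

For a fixed design, let
$$D(\theta)=\|\Sigma_*^{-1/2}(K_\theta-K_*)\Sigma_*^{-1/2}\|_F .$$
Deleting queries compresses this matrix by an isometry, so it cannot increase $D$. By (5), the eigenvalues $e_i$ of the matrix satisfy $c\le1+e_i\le C$. The Hellinger affinity is therefore
$$\mathbb E_*e^{\ell(\theta)/2}=\prod_i\Big(\frac{2\sqrt{1+e_i}}{2+e_i}\Big)^{1/2}\le e^{-cD(\theta)^2}.\tag{8}$$

### A.3 Effective Dimension and Coverage

**Lemma A.1.** Suppose that each query $x_i$ lies in a cube of side $r_i\le1$, taken from a family of $M$ cubes. Then $\Gamma\le C(M+\sum_ir_i^{2\nu})$. In particular, $n$ arbitrary queries, together with any number of queries at $M'$ further locations, have $\Gamma\le C(n^\kappa+M')$.

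*Proof.* Let $\mathcal H_0\subset\mathcal H$ consist of the functions that are $L^2$-orthogonal to $\mathcal P$ on each cube. Its codimension is at most $CM$. Applying (6) to one cube gives $|F(x_i)|\le Cr_i^\nu\|F\|_{\mathcal H}$ for $F\in\mathcal H_0$.

Now $\Gamma=\operatorname{tr}A(I+A)^{-1}$, where $A$ is the operator on $\mathcal H$ with quadratic form $\sigma^{-2}\sum_iF(x_i)^2$. The trace over $\mathcal H_0^\perp$ is at most $CM$. The trace over $\mathcal H_0$ is at most that of $A$ over $\mathcal H_0$, which is at most $C\sum_ir_i^{2\nu}$.

For the last claim, use a grid of side about $n^{-1/(2\nu+d)}$ and $M'$ arbitrarily small cubes. ∎

**Lemma A.2.** For every policy there is a random variable $W\ge0$ with $\mathbb P_*(W>u)\le e^{-u}$ such that, for all $t$ and $\theta$,
$$\mathbf a_\theta^\top K_\theta\mathbf a_\theta+|\nabla\ell_t(\theta)|\le C(\Gamma_t+W),\qquad\text{where }\mathbf a_\theta=\Sigma_\theta^{-1}\mathbf y .$$

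*Proof.* The likelihood ratio of the kernel $2k_*$ against $k_*$ is a nonnegative martingale. Let $e^W$ be its supremum, so that Ville's inequality gives the tail bound.

Let $\lambda_i\in[0,1)$ be the eigenvalues of $K_*\Sigma_*^{-1}$, and let $\xi_i$ be the corresponding coordinates of $\Sigma_*^{-1/2}\mathbf y$. Then
$$W\ge\frac12\sum_i\Big(\frac{\lambda_i\xi_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big)\ge\tfrac14\mathbf a_*^\top K_*\mathbf a_*-\tfrac12\Gamma_t .$$

The difference $\mathbf r=\mathbf a_\theta-\mathbf a_*$ satisfies $\Sigma_\theta\mathbf r=(K_*-K_\theta)\mathbf a_*$. Multiplying by $\mathbf r^\top$ and using (5) and Cauchy–Schwarz gives $\mathbf r^\top K_*\mathbf r\le C\mathbf a_*^\top K_*\mathbf a_*$. This bounds the first term. For the second, apply (5) to $2\partial\ell_t=\mathbf a_\theta^\top\partial K_\theta\mathbf a_\theta-\operatorname{tr}(\Sigma_\theta^{-1}\partial K_\theta)$. ∎

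**Lemma A.3.** Every design has $N_t\ge c\bar\sigma_t^{-d/\nu}$. A sample of $n$ uniform points has coverage at least $cn^\kappa$, except with probability $C\exp(-cn^{1-\kappa})$.

*Proof.* Some dyadic cube of side $r=N_t^{-1/d}/2$ contains fewer than $r^{-2\nu}$ queries. Insert a bump of height one supported in this cube into the identity
$$\sigma_t^2(x)=\sup_{F\in\mathcal H\setminus\{0\}}\frac{F(x)^2}{\|F\|_{\mathcal H}^2+\sigma^{-2}\sum_iF(x_i)^2}.$$
This gives $\bar\sigma_t^2\ge cr^{2\nu}$. For the second claim, take the largest $j$ with $2\cdot2^{(2\nu+d)j}\le n$, and apply Chernoff's bound to each cube of side $2^{-j}$. ∎

### A.4 Pilot Estimators

Let $\tau_j$ be the first round at which $N_t\ge2^{jd}$.

**Lemma A.4.**

1. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $j$, some estimator $\tilde m_j$ based on the first $\tau_j$ observations satisfies, for every policy and every $\theta$,
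$$\mathbb P_\theta(\tau_j<\infty,\ |\tilde m_j-m|>\epsilon)\le\exp(-c_\epsilon2^{jd}).$$
2. A fixed design with coverage $N\ge C$ has $D(\theta)^2\ge cN|m-m^*|^2$. It also admits an estimator with $\sup_\theta\mathbb E_\theta|\tilde m-m|^2\le C/N$.

*Proof.* **Increments identify $m$.** Let $\Delta_1,\dots,\Delta_d$ be the $p$-th forward differences with step $1$ along the coordinate axes. Let $\Delta_0$ be the one with step $2$ along the first axis. These are signed measures on $\mathcal G=\{0,\dots,2p\}^d$ that annihilate $\mathcal P$.

For any finite signed measure $\Delta$ on $Q_0$ that annihilates $\mathcal P$, put $V_\Delta(m,b)=\int|\hat\Delta|^2S_{(m,b)}$. Since $|\hat\Delta(\omega)|\le C\|\Delta\|_{TV}\min(1,|\omega|^p)$, this function is $C^1$ on $\mathcal M\times[0,1]$. The field $f_{z,h}$ has spectral density $S_{(m,h^2b)}$, so $\Delta f_{z,h}$ has variance $V_\Delta(m,h^2b)$.

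Write $V_i=V_{\Delta_i}$. Restricting the process to a line gives
$$V_i=m_i^\nu\Phi(m_ib)\ \ (i\ge1),\qquad V_0=(4m_1)^\nu\Phi(4m_1b),$$
where
$$\Phi(x)=c_{\nu,1}\int|e^{\mathrm i\omega}-1|^{2p}(x+\omega^2)^{-\nu-1/2}\,d\omega .$$
As $\Phi(0)>0>\Phi'(0)$, the ratio $V_0/V_1$ determines $m_1b$ when $b$ is small. Then $V_1$ determines $m_1$, hence $b$, and $V_i$ determines $m_i$. Each inversion is Lipschitz. Thus there is $c_V>0$ such that, for small $b$ and $b'$,
$$\max_i|V_i(m,b)-V_i(m',b')|\ge c_V|(m,b)-(m',b')|.\tag{9}$$

**Increments on the data.** Suppose that the coverage is at least $2^{jd}$. Fix a large integer $L$, and put $h=L2^{-j}$ and $r=\lceil2^{2\nu j}\rceil$. Consider the blocks $z+hQ_0\subset\mathcal X$ with $z\in(2p+1)h\mathbb Z^d$. For large $j$ there are $M\ge c_L2^{jd}$ of them.

In each block and for each $g\in\mathcal G$, take the first $r$ queries in the dyadic cube of side $2^{-j}$ with lower corner $z+hg$. For such a query $x_n$, put $x_n'=(x_n-z)/h$ and $v_n=\Delta_i(\{g\})$. Let $P\in\mathcal P$ be the least squares fit to the pairs $(x_n',v_n)$ of the block, and define
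$$\tilde\Delta_{i,z}=\sum_n\varpi_n\delta_{x_n'},\qquad \varpi_n=(v_n-P(x_n'))/r .$$
This measure annihilates $\mathcal P$.

Divide the normal equations by $r$. Their matrix is then within $O(1/L)$ of the invertible matrix for $\mathcal G$, and their right side is $O(1/L)$. So the coefficients of $P$ are $O(1/L)$. Consequently, wherever the queries lie in their cubes,
$$|(\tilde\Delta_{i,z}-\Delta_i)F|\le CL^{-\alpha}[F],\qquad \sum_n|\varpi_n|\le C,\qquad h^{-2\nu}\sum_n\varpi_n^2\le CL^{-2\nu}.\tag{10}$$
The statistics are
$$\hat V_i=\frac1M\sum_z\Big(h^{-\nu}\sum_n\varpi_ny_n\Big)^2 .$$

**Bullet 1.** We make three estimates.

(a) The Gaussian vector $(\Delta_if_{z,h})_z$ has covariance norm at most $C$, by (6). By (7), its mean square is within any fixed $\epsilon'$ of $V_i(m,h^2b)$, except with probability $2e^{-c_{\epsilon'}M}$.

(b) We have $\mathbb E[f_{z,h}]^2\le C$. To see this, split the spectrum at $|\omega|=1$. The high-frequency part has a $C^\alpha$ norm with bounded second moment, by Kolmogorov's criterion. The derivatives of the low-frequency part of orders $p$ to $p+d$ have bounded variance, so Sobolev embedding and Taylor's theorem apply to it.

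By (6), the seminorm $(\sum_z[f_{z,h}]^2)^{1/2}$ is $C$-Lipschitz along $\mathcal H$. Gaussian concentration gives $\sum_z[f_{z,h}]^2\le CM$, except with probability $e^{-M}$.

(c) For each monomial $\pi\in\mathcal P$, form the vector whose entries are $\sum_n\pi(x_n')\zeta_n$, one for each dyadic cube used. Whether a query enters a sum, and with what coefficient, is known before its noise is drawn. Each sum has at most $r$ terms. The vector is therefore sub-Gaussian with variance proxy $Cr$, in dimension at most $CM$. A net of the sphere shows that its squared norm is at most $CrM$, except with probability $e^{-M}$. Since the coefficients of $P$ are bounded, on these events
$$\frac1M\sum_z\Big(h^{-\nu}\sum_n\varpi_n\zeta_n\Big)^2\le CL^{-2\nu}.$$

By (b), (c), (10) and the triangle inequality, $\hat V_i^{1/2}$ is within $CL^{-\alpha}$ of the root mean square in (a). Also $V_i(m,h^2b)=\Phi(0)m_i^\nu+O(h^2)$ for $i\ge1$. Take $\tilde m_{j,i}=(\hat V_i/\Phi(0))^{1/\nu}$, with $\epsilon'$ small and $L$ large in terms of $\epsilon$.

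**Bullet 2.** The weights are now deterministic. By (10) and dominated convergence, $V_{\tilde\Delta_{i,z}}-V_i\to0$ in $C^1$ as $L\to\infty$, uniformly over the locations. Fix $L$ so that the gradient of this difference is at most $c_V/2$. The noise contributes a known constant to $\mathbb E_\theta\hat V_i$, so (9) gives
$$\max_i|\mathbb E_\theta\hat V_i-\mathbb E_{\theta'}\hat V_i|\ge\tfrac12c_V|m-m'|.\tag{11}$$

By (6) and (10), the $M$ block statistics have covariance norm at most $C$. Writing $\hat V_i=\mathbf y^\top A_i\mathbf y$, we get $\|\Sigma_\theta^{1/2}A_i\Sigma_\theta^{1/2}\|_F\le CM^{-1/2}$. For $\theta'=\theta^*$, Cauchy–Schwarz bounds the left side of (11) by $CM^{-1/2}D(\theta)$. This proves the first claim.

The same bound gives $\operatorname{Var}_\theta\hat V_i\le C/M$. By (11), a minimizer over $\theta$ of $\max_i|\hat V_i-\mathbb E_\theta\hat V_i|$ has the stated risk. ∎

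## B Theoretical Derivations

### B.1 Proof of Theorem 6.3

Fix $\epsilon>0$ and put $\Theta_\epsilon=\{\theta:|m-m^*|\ge3\epsilon\}$. For large $j$, write $E_j=c_\epsilon2^{jd}$ and
$$A_j=\{\tau_j<\infty,\ |\tilde m_j-m^*|\le\epsilon\}.$$
For $\theta\in\Theta_\epsilon$, stop at the first $t\ge\tau_j$ with $\ell_t(\theta)\ge-E_j/2$. Changing measure at this time and using Lemma A.4 gives
$$\mathbb P_*\big(A_j,\ \ell_t(\theta)\ge-E_j/2\text{ for some }t\ge\tau_j\big)\le e^{E_j/2}\,\mathbb P_\theta(A_j)\le e^{-E_j/2}.$$

Take a net of $\Theta_\epsilon$ with mesh $e^{-E_j/(4d+4)}$ and at most $Ce^{E_j/4}$ points. The union bound over this net is summable in $j$, and so is $\mathbb P_*(\tau_j<\infty,A_j^c)$. Apply Borel–Cantelli and Lemma A.2. Almost surely, whenever $N_t$ is large enough,
$$\sup_{\Theta_\epsilon}\ell_t\le-\tfrac12c_\epsilon N_t+C(\Gamma_t+W)\,e^{-c_\epsilon N_t/(4d+4)}.$$
Under (4), $N_t\to\infty$ and the last term tends to zero. Since $\ell_t(\hat\theta_t)\ge-C_0$, eventually $\hat\theta_t\notin\Theta_\epsilon$.

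By Lemma A.2, $\ell_t\ge-1$ within distance $c/(1+\Gamma_t+W)$ of $\theta^*$. The normalizing constant of the posterior is thus at least $c(1+\Gamma_t+W)^{-d-1}=e^{-o(N_t)}$. Hence $\Pi_t(\Theta_\epsilon)\to0$. Let $\epsilon$ run through a sequence tending to zero. The final claim of the theorem follows from Lemma A.3. ∎

### B.2 Proof of Corollary 6.4

The bound on $\bar\sigma_t$ below follows the argument of Wang [21].

Under $\mathbb P_\theta$, the posterior mean $\mu_t^\theta$ is a conditional expectation of $f$. Jensen's inequality and Fernique's theorem give $\mathbb P_\theta(\|\mu_t^\theta\|_\infty>u)\le Ce^{-cu^2}$. Changing measure,
$$\mathbb P_*\big(\ell_t(\theta)\ge-C_0-1,\ \|\mu_t^\theta\|_\infty>u\big)\le Ce^{-cu^2}.$$

Let $\mathbf k_x$ be the vector of covariances between $x$ and the queries. Then
$$\partial\mu_t^\theta(x)=\partial\mathbf k_x^\top\mathbf a_\theta-\mathbf k_x^\top\Sigma_\theta^{-1}\partial K_\theta\mathbf a_\theta.$$
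Apply (5) to the design with $x$ added. With Lemma A.2, this gives $|\partial\mu_t^\theta(x)|\le C(t+W)^{1/2}$. A net of mesh $t^{-2}$ and Borel–Cantelli now show that $\|\mu_t^{\hat\theta_t}\|_\infty\le C\sqrt{\log t}$ for all large $t$.

The standard variance-sum bound [18] and Lemma A.1 give
$$\sum_{n\le t}\sigma_{*,n-1}^2(x_n)\le C\log\det(I+\sigma^{-2}K_*)\le C\Gamma_t\log t\le Ct^\kappa\log t.$$
So some $n\in(t/2,t]$ has $\sigma_{*,n-1}(x_n)\le t^{-c}$. Posterior variances under different parameters are comparable, so the selection rule in round $n$ yields
$$\bar\sigma_t\le\bar\sigma_{n-1}\le Ct^{-c}+C\sqrt{\log t/\beta_n}=o\big((\log t)^{-\nu/d}\big).$$
Since $\Gamma_t\le t$, Theorem 6.3 applies. ∎

### B.3 Analysis of Algorithm 1

**Existence of the lists.** Take $r$ equally spaced positions in $[-\delta/2,\delta/2]$. Testing against a bump at each position shows that their Gram matrix has smallest eigenvalue at least $c(\delta/r)^{2\nu}/r$. Repeating each position $\lceil Cr(r/\delta)^{2\nu}\rceil$ times makes $r$ eigenvalues of $P_k$ at least $1/2$, so that $J_k\ge r/4$.

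With $r=\lceil4T^{4a}\rceil$, this uses at most $CT^{1/4}q^{2\nu}$ queries. By interlacing, deleting one query lowers $J_k$ by at most one. Each required value can therefore be reached, with at most $\sqrt T$ queries in total for large $T$.

Call all queries up to round $T$ that are not made by Algorithm 1 the *background*.

**Lemma B.1.** There are constants $c_0,c_1,C_1>0$ with the following property. Run Algorithm 1 in deterministic rounds with $\theta^\circ=\theta^*$. Suppose that, given the seed, the background belongs to a fixed list of at most $T$ designs, each of effective dimension at most $\Gamma_0$. Let
$$C_1\max\{1,\sqrt{\Gamma_0/\log T}\}\le\Lambda\le T^{2a/3},\qquad\epsilon=c_0/\Lambda,$$
and suppose that the ball of radius $2\epsilon$ about $m^*$ lies in $\mathcal M$. Then with probability $1-o(1)$, uniformly in these choices, every estimate in Assumption 6.2 has $|\hat m_T-m^*|>\epsilon$, and $\Pi_T(|m-m^*|\le\epsilon)\le T^{-c_1}$.

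*Proof.* Write $\ell=\ell_T$, $g_k=g(z_k)$, $\eta_k=z_k-z_{q+1}$ and $\eta=\Lambda T^{-a}$. Then $|z_k|,|\eta_k|\le\eta\to0$. Define a direction in $\Theta$ by
$$e=\big(m_1^*(\tfrac12-z_{q+1}),\ -m_2^*(\tfrac12+z_{q+1}),\ 0,\dots,0\big).$$
By (3), $\partial_eg_k=\eta_k$. We show that $\ell$ increases along $e$ at every plausible parameter whose $m$ is near $m^*$.

**Step 0: reduction to fixed designs.** Condition on the seed. The $q$ signs and the background determine the design, so there are at most $2^qT\le T^2$ candidates. Generate data for all candidates from the same $f$ and the same noise. The actual data are those of one candidate.

For a fixed candidate and a fixed $\theta$, the bounds obtained below from (7) and (8) fail with probability at most $T^{-A}$. Here $A$ can be any constant, at the price of larger constants in the bounds.

With probability $1-o(1)$, all candidates have $|\mathbf y|^2\le T^2$. On this event, (5) shows that $\ell$ is $T^3$-Lipschitz. It also shows that $D$ and all log-likelihood derivatives used below are $T^C$-Lipschitz. A union bound over the candidates and a polynomially fine net makes the bounds hold for all candidates and all $\theta$ together.

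Define the plausible set
$$\mathcal S=\{\theta:\ell(\theta)\ge-(3d+4)\log T\}.$$
By (8) and Markov's inequality, $\ell\le-cD^2+C\log T$. Hence
$$D(\theta)^2\le C\log T\quad\text{on }\mathcal S.\tag{12}$$
The normalizing constant of the posterior is at least $cT^{-3(d+1)}$, so $\Pi_T(\mathcal S^c)\le C/T$.

**Step 1: removing the background.** Let $\ell^{\rm seg}$ be the log-likelihood of the segment data alone. Order these data first, as block 1, and the background second, as block 2. Take the Cholesky factorization $\Sigma_\theta=LL^\top$, and put
$$H=L^{-1}\partial_eK_\theta L^{-\top},\qquad H'=H-\operatorname{diag}(H_{11},0).$$
Then
$$2\partial_e(\ell-\ell^{\rm seg})=(L^{-1}\mathbf y)^\top H'(L^{-1}\mathbf y)-\operatorname{tr}H'.$$

Let $P=L^{-1}K_\theta L^{-\top}=I-\sigma^2L^{-1}L^{-\top}$. By (5), $H^2\preceq CP$. The Schur complement $L_{22}L_{22}^\top$ is at most $\Sigma_{\theta,22}$, so
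$$\operatorname{tr}P_{22}\le\operatorname{tr}(I-\sigma^2\Sigma_{\theta,22}^{-1})\le C\Gamma_0 .$$
Thus $\|H'\|_F^2\le2\operatorname{tr}(H^2)_{22}\le C\Gamma_0$ and $\|H'\|\le C$.

The covariance of $L^{-1}\mathbf y$ has norm at most $C$, and it is within $CD(\theta)$ of $I$ in Frobenius norm. By (7) and (12), on $\mathcal S$,
$$|\partial_e(\ell-\ell^{\rm seg})|\le C\big(\sqrt{\Gamma_0\log T}+\log T\big)\le\frac{C}{C_1}\Lambda\log T.\tag{13}$$

**Step 2: decoupling the segments.** In Steps 2–4, $\Sigma_\theta$ refers to the segment data only. Put
$$B=\bigoplus_kB_k,\qquad B_\theta=\bigoplus_k(g_k^\nu G_k+\sigma^2I),\qquad O_\theta=\Sigma_\theta-B_\theta,$$
and write $\bar M=B^{-1/2}MB^{-1/2}$ for any matrix $M$. Clearly $cI\preceq\bar B_\theta\preceq CI$ and $\|\partial_e\bar B_\theta\|\le C\eta$. We claim that
$$\|\bar O_\theta\|_1\le q^C,\qquad\|\partial_e\bar O_\theta\|_1\le\eta q^C,\qquad q^{-C}I\preceq\bar\Sigma_\theta\preceq q^CI.\tag{14}$$

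Let $\mathbf e_\omega=(e^{\mathrm i\omega t})_{t\in\mathbf t_k}$. This vector samples $\chi(t)e^{\mathrm i\omega t}$ for a fixed smooth cutoff $\chi$. Its whitened length is bounded by the one-dimensional RKHS norm of that function, so
$$|B_k^{-1/2}\mathbf e_\omega|\le C(1+|\omega|)^{\nu+1/2}.\tag{15}$$

*Diagonal blocks.* On segment $k$ the spectral density is $c_{\nu,1}g_k^\nu(g_kb+\omega^2)^{-\nu-1/2}$. So the $k$-th diagonal block of $O_\theta$ is $\int\rho(\omega)\mathbf e_\omega\mathbf e_\omega^*\,d\omega$, where
$$\rho(\omega)=c_{\nu,1}g_k^\nu\big[(g_kb+\omega^2)^{-\nu-1/2}-(b^*+\omega^2)^{-\nu-1/2}\big].$$
Both $|\rho|$ and $|\partial\rho/\partial g_k|$ are at most $C(1+\omega^2)^{-\nu-3/2}$. By (15), the whitened block has trace norm at most $C$. Its derivative along $e$ has trace norm at most $C\eta$.

*Off-diagonal blocks.* Extend each segment to $|t|\le\delta$. The extended segments are at least $c/q$ apart. An off-diagonal block samples the function $F(t,t')=k_\theta(x(t),x'(t'))$, with $x(t)$ and $x'(t')$ on different segments. Each derivative of $F$ of fixed order is bounded by $q^C$.

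Multiply $F$ by cutoffs that equal one on the original segments. The Fourier transform of the product is at most $q^C(1+|\omega|+|\omega'|)^{-2\nu-4}$. Fourier inversion and (15) bound the whitened trace norm by $q^C$.

Next, $\partial_eF$ is the product of $\sum_ie_i(x_i(t)-x_i'(t'))^2$ and a function with the same derivative bounds as $F$. The first factor is a quadratic polynomial in $(t,t')$. It vanishes identically when all $z_k=0$, so its coefficients are $O(\eta)$. The same argument gives the bound $\eta q^C$. Summing over blocks proves the first two claims of (14) and the upper bound in the third.

*Lower bound.* Choose a smooth cutoff on $\mathbb R^d$ that equals one on segment $k$ and zero on the others. Multiplication by it has norm at most $q^C$ on $\mathcal H$. By duality, for any linear combination of values of $f$ on the segments, the part on segment $k$ has variance at most $q^C$ times that of the whole. Summing over $k$ and using (5) completes the proof of (14).

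Let $h_k(x)$ be the log-likelihood of $\mathbf y_k$ under the covariance $xG_k+\sigma^2I$. The log-likelihood under $B_\theta$ is then $\sum_kh_k(g_k^\nu)$. Use (14) and the identity $\bar\Sigma_\theta^{-1}-\bar B_\theta^{-1}=-\bar\Sigma_\theta^{-1}\bar O_\theta\bar B_\theta^{-1}$. They show that both matrices
$$\bar\Sigma_\theta^{-1}\partial_e\bar\Sigma_\theta-\bar B_\theta^{-1}\partial_e\bar B_\theta,\qquad \bar\Sigma_\theta^{-1}(\partial_e\bar\Sigma_\theta)\bar\Sigma_\theta^{-1}-\bar B_\theta^{-1}(\partial_e\bar B_\theta)\bar B_\theta^{-1}$$
have trace norm at most $\eta q^C$. The vector $\xi=(\xi_k)_k$ has covariance $\bar\Sigma_*\preceq q^CI$. So (7) gives
$$\Big|\partial_e\ell^{\rm seg}-\sum_{k\le q}\nu g_k^{\nu-1}\eta_k\,h_k'(g_k^\nu)\Big|\le\eta q^C=o(\Lambda).\tag{16}$$
The last segment does not appear in the sum because $\eta_{q+1}=0$.

**Step 3: the last segment fixes $g_{q+1}$.** Restrict $D$ to the last segment and use the bound on its diagonal block. This gives
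$$D(\theta)\ge|g_{q+1}^\nu-1|\sqrt{J_{q+1}}-C.$$
By (12), $|g_{q+1}-1|\le CT^{-2a}\sqrt{\log T}=o(w_q)$ on $\mathcal S$. If also $|m-m^*|\le2\epsilon$, then (2) and (3) give, for $k\le q$,
$$|g_k-1|\le|g_{q+1}-1|+C\epsilon|\eta_k|\le(Cc_0+o(1))\,w_k.\tag{17}$$

**Step 4: the scores are not small.** For a fixed sequence of signs, write $\xi=\bar\Sigma_*^{1/2}\xi'$ with $\xi'$ standard Gaussian. Define $Z_k'$ from $\xi_k'$ as $Z_k$ is defined from $\xi_k$.

Since $\bar\Sigma_*=I+\bar O_*$, we have $\|\bar\Sigma_*^{1/2}-I\|_1\le q^C$. Hence $Z_k-Z_k'$ is a quadratic form in $\xi'$ whose matrix has trace norm at most $J_k^{-1/2}q^C$. By (7), it is $o(1)$, uniformly over $k$ and the signs.

The $Z_k'$ are independent. Since $\|P_k\|\le1$ and $J_k\ge T^{2a}$, Lyapunov's theorem shows that their laws tend uniformly to $N(0,2)$. Choose $c_2>0$ so that $\mathbb P(|Z_k'|\le4c_2)\le1/100$ for large $T$. The probability that at least half of the $|Z_k'|$, $k\le q$, are this small is at most $2^q100^{-q/2}=5^{-q}$. A union bound over the $2^q$ sign sequences shows that, with probability $1-o(1)$, the actual run has
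$$\sum_{k\le q}|Z_k|\ge c_2q.\tag{18}$$

**Step 5: the drift.** Differentiating gives $h_k'(1)=\tfrac12\sqrt{J_k}\,Z_k$. By (2), $\eta_kh_k'(1)\ge\Lambda|Z_k|/4$. For $x$ in a compact subset of $(0,\infty)$, (7) gives
$$|h_k''(x)|\le C(J_k+\xi_k^\top P_k^2\xi_k)\le CJ_k.$$
Together with (17), this yields
$$\eta_kh_k'(g_k^\nu)\ge\Lambda\big(|Z_k|/4-Cc_0-o(1)\big).$$

Combine this with (13), (16) and (18), recalling that $q\asymp\log T$. None of the constants $C$ depends on $c_0$ or $C_1$. Choosing $c_0$ small and $C_1$ large, we obtain
$$\partial_e\ell(\theta)\ge c\Lambda\log T\qquad\text{for }\theta\in\mathcal S,\ |m-m^*|\le2\epsilon .$$

Take $\theta\in\mathcal S$ with $|m-m^*|\le\epsilon$, and move it a distance $\epsilon$ along $e$. The path stays in $\mathcal S$, because $\ell$ increases along it. The total increase is at least $c\Lambda\epsilon\log T=c_3\log T$, for a constant $c_3>0$. So $\theta$ is not within $C_0$ of the maximum. Neither is any point outside $\mathcal S$, since $\ell(\theta^*)=0$.

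The same translation applies to every such $\theta$, and it preserves volume. Hence $\Pi_T(|m-m^*|\le\epsilon)\le CT^{-c_3}+C/T$. ∎

### B.4 Proof of Theorem 6.5

#### B.4.1 Proving Bullet Point 1

The claim is trivial if $n_T<\log T$, because $\mathcal M$ is bounded. By Lemma A.3, with probability $1-o(1)$ the first $n$ random points have coverage at least $cn^\kappa$, for all $n\ge\log T$. Condition on such a seed.

Give each random query its own noise variable in advance. This does not change the law of the data. Restrict the laws of the data under $\theta$ and $\theta^*$ to the event $\{n_T=n\}$. Their Hellinger affinity can only increase if we keep just the $n$ random responses. The two resulting measures are dominated by the Gaussian laws for the fixed design formed by the first $n$ random points. By (8) and Lemma A.4,
$$\mathbb E_*\big[e^{\ell_T(\theta)/2};\ n_T=n\big]\le\exp(-cn^\kappa|m-m^*|^2).$$

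Apply Markov's inequality, with a union bound over $\log T\le n\le T$ and a net of mesh $T^{-2}$. Lemma A.2 extends the result to all $\theta$. Thus, with probability $1-o(1)$, if $n_T\ge\log T$ then
$$\ell_T(\theta)\le-cn_T^\kappa|m-m^*|^2+C\log T\qquad\text{for all }\theta.$$
The claim follows from $\ell_T(\hat\theta_T)\ge-C_0$. ∎

#### B.4.2 Proving Bullet Point 2

Here $n_T\le T^{1/32}$, so there are enough non-random rounds to run Algorithm 1 with $\theta^\circ=\theta^*$. Query $x_0$ in the remaining ones. Given the seed, the background is fixed, and Lemma A.1 allows $\Gamma_0=Cn_T^\kappa$.

Apply Lemma B.1 with $\Lambda=C'\max\{1,\sqrt{n_T^\kappa/\log T}\}$. Take $C'$ large enough that the lower bound on $\Lambda$ holds and the required ball lies in $\mathcal M$. The upper bound $\Lambda\le T^{2a/3}$ holds for large $T$. ∎

### B.5 Proof of Theorem 6.6

#### B.5.1 Proving Bullet Point 1

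By Lemma A.3 and Borel–Cantelli, eventually $N_t\ge cn_t^\kappa$. Since $1/\kappa=1+2\nu/d$ and $\Gamma_t\le t$, condition (4) holds. ∎

#### B.5.2 Proving Bullet Point 2

There is $A\ge1$ such that $n_T^\kappa\le A\log T$ for infinitely many $T$. Choose a sequence $\theta_j=(m^{(j)},b_j)$, with each $m^{(j)}$ interior to $\mathcal M$, all of whose tails are dense in $\Theta$. We pick times $T_j\ge4T_{j-1}$ inductively from the infinite set of such $T$.

**The policy.** In the epoch $(T_{j-1},T_j]$, follow the schedule. Use the last non-random rounds of the epoch for Algorithm 1, with horizon $T_j$ and reference value $\theta_j$. In all other rounds query a single point $\hat x_j$.

To choose $\hat x_j$, let $n=n_{T_{j-1}}$ and split $\mathcal X$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. Among the cubes containing random queries from earlier epochs, take the center of the one whose random responses have the largest average. If $n=0$, take $x_0$.

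**Failure at $\theta_j$.** Given the seed, the number of possible backgrounds at time $T_j$ has a finite bound that does not depend on $T_j$. By Lemma A.1, each has effective dimension at most $C(T_{j-1}+1+n_{T_j}^\kappa)$. This is at most $CA\log T_j$ for large $T_j$. So Lemma B.1 applies with a gain for which
$$\epsilon_j=\min\{c_A,\ \tfrac12\operatorname{dist}(m^{(j)},\partial\mathcal M)\},$$
where $c_A>0$ does not depend on $j$.

Let $F_j$ be the event in the conclusion of that lemma, with center $m^{(j)}$ and radius $\epsilon_j$. It is determined by the data. Choose $T_j$ so that $\mathbb P_{\theta_j}(F_j)>1-2^{-j}$.

**Failure on a dense $G_\delta$ set.** By Scheffé's lemma, $\theta\mapsto\mathbb P_\theta(F_j)$ is continuous. So the last inequality holds on a relatively open ball $U_j$ about $\theta_j$, of radius at most $\min(\epsilon_j/2,1/j)$. By Baire's theorem,
$$\mathcal E=\{\theta:m\in\operatorname{int}\mathcal M\}\cap\bigcap_i\bigcup_{j\ge i}U_j$$
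is a dense $G_\delta$ set.

Each $\theta^*\in\mathcal E$ lies in $U_j$ along a subsequence. Along it, $\theta_j\to\theta^*$, so $\epsilon_j\ge2\epsilon$ for some $\epsilon>0$. By Borel–Cantelli, $F_j$ occurs for all large $j$ in the subsequence. The ball of radius $\epsilon$ about $m^*$ lies inside the ball of radius $\epsilon_j$ about $m^{(j)}$. This proves both displayed claims.

**Regret.** Suppose that $n_t\to\infty$ and $n_t=o(t)$. Chernoff's bound and Borel–Cantelli show that eventually every cube has at least $\sqrt n/2$ random responses, and that their noise averages tend to zero uniformly. Since $f$ is uniformly continuous, $f(\hat x_j)\to\max f$.

Steering in epoch $j$ takes at most $\sqrt{T_j}$ rounds, all after $T_j/2$. So there are $O(\sqrt t)$ steering rounds and $o(t)$ random rounds up to time $t$. Hence $R_t=o(t)$. ∎

### B.6 Proof of Proposition 6.7

Put $\xi=\Sigma_*^{-1/2}\mathbf y$, $A_\theta=\Sigma_*^{1/2}\Sigma_\theta^{-1}\Sigma_*^{1/2}-I$ and $X(A)=\xi^\top A\xi-\operatorname{tr}A$. By (5),
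$$2\ell_T(\theta)=\log\det(I+A_\theta)-\operatorname{tr}A_\theta-X(A_\theta)\le-c_4\|A_\theta\|_F^2+|X(A_\theta)|$$
for a constant $c_4>0$. Also $\|A_\theta\|_F\asymp D(\theta)$. If $|m-m^*|\ge\epsilon$, Lemma A.4 therefore gives $\|A_\theta\|_F\ge u_0:=c\epsilon\sqrt{N_T}$.

On a complex ball of fixed radius about any $\theta_0\in\Theta$, the density $S_\theta$ is holomorphic in $\theta$ and $|S_\theta/S_{\theta_0}-1|\le1/2$. So $A_\theta$ is holomorphic there, with $\|A_\theta\|\le C$. Cover $\Theta$ by finitely many balls of half this radius, and work on one of them.

On this ball, $A_\theta$ is within $T^{-2}$ in Frobenius norm of a Taylor polynomial $\tilde A_\theta$ of degree at most $C\log T$. The values of $\tilde A_\theta$ span a space of dimension at most $n'=(C\log T)^{d+1}$. For symmetric $A$ we have $\mathbb EX(A)^2=2\|A\|_F^2$. By Markov's inequality, with probability $1-o(1)$ the functional $X$ has norm at most $n'$ on this space, and at most $T^2$ on all symmetric matrices.

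Consider a shell $u\le\|A_\theta\|_F<2u$, with $u=2^iu_0$. Put a grid of mesh $n'^{-2}$ on the space, in orthonormal coordinates. Warren's bound [22] states that $M$ polynomials of degree at most $k$ in $d+1$ variables realize at most $(CkM)^{d+1}$ sign patterns. Applied to the grid hyperplanes, it shows that $\tilde A_\theta$ visits at most $(u\log T)^C$ cells as $\theta$ ranges over the shell.

Within a cell, $X(A_\theta)$ varies by at most $3$. At one representative of the cell, (7) gives $|X(A_\theta)|\le c_4u^2/2$, except with probability $2e^{-cu^2}$. The sum of $(u\log T)^Ce^{-cu^2}$ over the shells tends to zero, because $u_0^2/\log\log T\to\infty$. Thus $\sup_{|m-m^*|\ge\epsilon}\ell_T\to-\infty$ in probability. ∎

### B.7 Proof of Proposition 6.8

Given the seed, the density of $\mathbf y$ is the $N(0,\Sigma_u)$ density at the design that $\mathbf y$ induces. We have $\sigma^2I\preceq\Sigma_u\preceq CT\,I$. So the density and its first two derivatives in $u$ are dominated by a polynomial times a fixed Gaussian density. Hence the score has mean zero, and the Fisher information equals $-\mathbb E_u\ell''$.

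Write $\mathbf a=\Sigma^{-1}\mathbf y$, with primes for derivatives in $u$. The hypothesis gives $K'\Sigma^{-1}K'\preceq L^2K$. Therefore
$$\begin{aligned}-\ell''&=\mathbf a^\top K'\Sigma^{-1}K'\mathbf a-\tfrac12\mathbf a^\top K''\mathbf a+\tfrac12\operatorname{tr}(\Sigma^{-1}K'')-\tfrac12\operatorname{tr}\big((\Sigma^{-1}K')^2\big)\\&\le\tfrac32L^2\,\mathbf a^\top K\mathbf a+\tfrac12L^2\,\Gamma_T .\end{aligned}$$

Now keep the policy and multiply the kernel by a scalar. The score for that scalar, at the value $1$, is $(\mathbf a^\top K\mathbf a-\Gamma_T)/2$. It also has mean zero. So $\mathbb E_u\mathbf a^\top K\mathbf a=\mathbb E_u\Gamma_T$, and the bound follows. ∎

### B.8 Proof of Theorem 6.9

**Few cubes are nearly optimal.** For $j\ge1$ put $\vartheta_j=2^{-\nu j}/\sqrt j$. Call a closed dyadic cube $Q$ of side $2^{-j}$ *good* if $\max_Qf\ge\max f-\vartheta_j$. Let $M_j$ be the number of good cubes. We claim that $\mathbb EM_j\le C$.

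Let $\psi_Q$ be a smooth bump that equals $2\vartheta_j$ on $Q$ and vanishes on the cubes of the same level not touching $Q$. It can be chosen with $\|\psi_Q\|_{\mathcal H}^2\le C/j$. Let $\mathcal F_Q$ be the set of functions whose maximum on $Q$ exceeds their maximum on every such non-touching cube. A function belongs to at most $3^d$ of these sets. If $Q$ is good, then $f+\psi_Q\in\mathcal F_Q$.

The Cameron–Martin theorem and Hölder's inequality give
$$\mathbb P(Q\text{ is good})\le e^{j\|\psi_Q\|_{\mathcal H}^2/2}\,\mathbb P(f\in\mathcal F_Q)^{j/(j+1)}.$$
Summing over $Q$ and applying Hölder's inequality again, we get $\mathbb EM_j\le C\,3^d\,2^{jd/(j+1)}\le C$.

**Regret controls the effective dimension.** Put $M_0=1$, $\vartheta_0=\infty$ and $j_1=\lceil(\log_2T)/(2\nu)\rceil$. Fix $h\le1$. Assign each query $x$ the largest level $j\le j_1$ with $\max f-f(x)\le\vartheta_j$. The query lies in a good cube of that level, where $\mathcal X$ counts as good at level $0$.

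If $j<j_1$, the regret of the query exceeds $\vartheta_{j+1}$. Cut each good cube of such a level into equal subcubes of side at most $h\vartheta_{j+1}^{1/(2\nu)}$. This takes at most
$$C\big(1+h^{-d}2^{-jd/2}(j+1)^{d/(4\nu)}\big)$$
subcubes. Leave the good cubes of level $j_1$ whole.

The sides $r_i$ of the cubes assigned to the queries satisfy $\sum_ir_i^{2\nu}\le h^{2\nu}R_T+1$. Lemma A.1 now gives
$$\mathbb E\Gamma_T\le C\big(\log T+h^{-d}+h^{2\nu}\,\mathbb ER_T\big).$$
Take $h=R^{-1/(2\nu+d)}$. Since $R^\kappa\ge\log T$, every policy within the budget has $\sup_\theta\mathbb E_\theta\Gamma_T\le CR^\kappa$.

**Lower bound.** Vary only $m_1$. By (5) and Proposition 6.8, the Fisher information is at most $CR^\kappa$. The van Trees inequality [8] states that if the information is at most $\mathcal I$ on a fixed interval, every estimator has maximal squared risk at least $1/(\mathcal I+C)$. This gives the lower bound.

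**Upper bound.** Since $R_T^*\le R/2$, some policy has worst-case expected regret at most $3R/4$. Replace its last $n=\lfloor cR\rfloor$ queries by random ones. Each costs $\mathbb E\max f\le C$ in expectation, so the budget is respected for small $c$.

Apply Bullet 2 of Lemma A.4 to these $n$ observations. By Lemma A.3, the resulting risk is at most $Cn^{-\kappa}+C\exp(-cn^{1-\kappa})\le CR^{-\kappa}$. For bounded $R$ the claim is trivial. ∎
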